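# The Fractional Broximal Point Method: Optimal Global Minimization of Coarsely Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The broximal oracle minimizes a function over a Euclidean ball of radius $t$. It has been proposed as a tool for global nonconvex optimization, but the known finite termination guarantees assume that its steps point toward a minimizer. We determine the power of this oracle on functions that are convex only at large scales, in the sense that Jensen's inequality holds after the mean is moved by at most $\delta$. On such functions the Broximal Point Method can need a number of steps exponential in the dimension, however small $\delta>0$ is. A new method with power-law memory finds an *exact global minimizer* in a dimension-free number of steps whenever $\delta<t$. From initial distance $R$, it makes
$$\widetilde O\big((R/t)^{1/\beta_\star}\big)\ \text{ calls},\qquad \beta_\star=\tfrac1\pi\arcsin(1-\delta/t),$$
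and no randomized algorithm achieves a smaller exponent. For approximate minimization of Lipschitz functions the optimal exponent is $1/(1+\beta_\star)$, so ball acceleration survives nonconvexity. The convex exponents $2$ and $2/3$ are the endpoints $\delta=0$ of these two laws. For $\delta\ge t$ no polynomial bound is possible.

## 1 Introduction

Minimizing over a ball should let an algorithm ignore traps that are smaller than the ball. This paper asks whether that is true in high dimension, and at what cost.

### 1.1 Global optimization with a ball oracle

We minimize a proper, closed function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with minimum value $f_\star$ and a nonempty set of minimizers $\mathcal X_f$. Let $B_t(x)$ be the closed Euclidean ball. Following Gruntkowska et al. (2025), the *broximal operator* and the *ball envelope* are
$$\operatorname{brox}_f^t(x):=\operatorname*{arg\,min}_{z\in B_t(x)}f(z),\qquad N_f^t(x):=\min_{z\in B_t(x)}f(z).$$
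An *oracle call* takes a center $y$ and a radius $\tau\in[0,t]$. It returns some $u\in\operatorname{brox}^\tau_f(y)$ and the value $f(u)$. Ties are broken by the oracle. We start at $x_0\in\operatorname{dom}f$ with $\operatorname{dist}(x_0,\mathcal X_f)\le R$, and write $\kappa:=R/t\ge1$.

The Broximal Point Method (BPM) iterates $x_{k+1}\in\operatorname{brox}_f^t(x_k)$. For convex $f$ it reaches $\mathcal X_f$ in $\lceil\kappa^2\rceil$ steps (Gruntkowska et al., 2025). Bounds of the same order hold under *ball-convexity*, introduced in that paper, and under *broximal alignment* (Gruntkowska et al., 2026). Both assumptions constrain the oracle's output: a nonoptimal $u\in\operatorname{brox}^t_f(x)$ must satisfy $\langle u-x,x_\star-u\rangle\ge0$ for a minimizer $x_\star$. As we will see, arbitrarily fine roughness of a convex function can destroy this property.

### 1.2 Coarse convexity

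Our assumption only limits the scale of the nonconvexity.

**Definition 1.1** (Coarse convexity). Let $\delta\ge0$. The function $f$ is *$\delta$-coarsely convex* if
$$N_f^\delta\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_if(x_i)$$
for all $x_1,\dots,x_m\in\operatorname{dom}f$ and all positive weights $\lambda_i$ summing to one. It is *$\delta$-coarsely quasiconvex* if the left side is strictly less than $\max_if(x_i)$ whenever the values $f(x_i)$ are not all equal.

The first property implies the second, and for $\delta=0$ it is convexity. For $\delta>0$ both allow discontinuities, disconnected sublevel sets, and any number of local minima separated by arbitrarily high barriers.

### 1.3 The Fractional Broximal Point Method

Fix $\beta\in(0,\frac12)$. Set $a_1:=\beta$ and $a_{l+1}:=\frac{l-\beta}{l+1}a_l$. These weights are positive, sum to one, and decay like $l^{-1-\beta}$. With $x_k:=x_0$ for $k<0$, the *Fractional Broximal Point Method* is
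$$\boxed{\;y_k=\sum_{l\ge1}a_lx_{k-l},\qquad x_k\in\operatorname{brox}_f^t(y_k),\qquad k=1,2,\dots\;}\tag{FBPM}$$
The ball constraint of BPM bounds the first difference of the iterates. That of FBPM bounds their Grünwald–Letnikov difference of order $\beta$.

For $\delta\le t$ we use throughout
$$\beta_\star:=\frac1\pi\arcsin\Big(1-\frac\delta t\Big),\qquad \sigma:=\Big|1-\frac\delta t-\sin\pi\beta\Big|.$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors and constants depending on $\delta/t$.

### 1.4 Summary of contributions

1. **BPM is not stable under roughness.** For every $\delta>0$ it can need $e^{\Omega(d)}$ steps from a fixed initial distance (Theorem 2.2).
2. **Exact global minimization.** For every $\delta<t$, FBPM minimizes every $\delta$-coarsely quasiconvex function in $\widetilde O(\kappa^{1/\beta_\star})$ steps (Theorem 3.1).
3. **Acceleration without convexity.** Lipschitz $\delta$-coarsely convex functions can be minimized to high accuracy with $\widetilde O(\kappa^{1/(1+\beta_\star)})$ calls (Theorem 4.1).
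4. **Matching lower bounds.** Both exponents are optimal for randomized algorithms using the exact oracle, and the threshold $\delta=t$ is sharp (Theorem 5.1 and Proposition 2.3).

**Table 1.** Worst-case number of oracle calls. In the last two rows, $0<\delta<t$.

| Function class | Method | Exact minimizer | High accuracy |
|---|---|---|---|
| convex | BPM | $\lceil\kappa^2\rceil$ | $\widetilde O(\kappa)$ |
| convex | Carmon et al. (2020) | – | $\widetilde\Theta(\kappa^{2/3})$ |
| ball-convex or aligned | BPM | $O(\kappa^2)$ | – |
| $\delta$-coarsely convex | BPM | at least $e^{\Omega(d)}$ | – |
| $\delta$-coarsely convex | **optimal (this paper)** | $\widetilde\Theta(\kappa^{1/\beta_\star})$ | $\widetilde\Theta(\kappa^{1/(1+\beta_\star)})$ |

### 1.5 Comments on scope

These are results on oracle complexity. Minimizing a nonconvex function over one ball may itself be hard, and our bounds measure how many such local problems make up a global one. The lower bounds hold in dimension polynomial in $\kappa$. The one for approximate minimization assumes that queries stay in a bounded region, which may be arbitrarily large. Complete proofs are in the appendix.

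## 2 BPM and Coarse Convexity

Coarse convexity arises from perturbing the level sets, the argument, or the values of a convex function.

**Proposition 2.1.** Let $g$ be proper, closed and convex. Then $f$ is $\delta$-coarsely convex in each of the following cases:

(i) $N_g^\delta\le f\le g$;

(ii) $f(x)=g(x+\xi(x))$, where $\xi$ is continuous and $\|\xi\|\le\delta/2$;

(iii) $g\le f\le g+\mu\delta/2$, where $g(x)\ge g(x_g)+\mu\|x-x_g\|$ for some $x_g$, some $\mu>0$ and all $x$.

When $t>\delta$, BPM strictly decreases such a function at every nonoptimal point. In high dimension this is not enough.

**Theorem 2.2.** Let $0<\delta\le t$ and $R=4t^2/\delta$. There is $c_0=c_0(\delta/t)>0$ such that the following holds for all large $d$. Some $\delta$-coarsely convex $f$ on $\mathbb R^d$ has a unique minimizer $x_\star$ and a starting point $x_0\in B_R(x_\star)$ from which the iterates of BPM are uniquely determined and satisfy $\|x_k-x_\star\|\ge R/4$ for all $k\le e^{c_0d}$.

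For large $d$ these functions are therefore neither ball-convex nor broximally aligned at radius $t$. When the ball is smaller than the roughness, every method fails.

**Proposition 2.3.** Let $R\ge\delta>t$. For every randomized algorithm making $T$ calls, there is a $\delta$-coarsely convex $f$ on $\mathbb R^d$ for which it improves on $f(x_0)$ with probability at most $(T+1)e^{-d(1-t^2/\delta^2)/2}$.

## 3 Convergence Theory: Exact Minimization

**Theorem 3.1.** Let $0\le\delta<t$, let $f$ be $\delta$-coarsely quasiconvex, and run FBPM with $0<\beta<\beta_\star$. Then:

(i) $x_{k-1}\in B_t(y_k)$, and hence $f(x_k)\le f(x_{k-1})$, for all $k\ge1$.

(ii) For $K\ge1$, we have $f(x_K)\le f(z)$ whenever $\|z-x_0\|\le\frac12\sigma tK^\beta$.

(iii) If $K\ge(2\kappa/\sigma)^{1/\beta}$, then $x_K\in\mathcal X_f$.

*Proof sketch.* Suppose $f(z)<f(x_K)$. Every weighted average of $x_k,\dots,x_K,z$ with positive weights is within $\delta$ of a point better than $x_k$. So it is more than $t-\delta$ away from $y_k$. In other words, averages of the past stay separated from averages of the future.

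We average the future with the weights $a_l$ as well. The backward and forward differences of order $\beta$ have Fourier multipliers of equal modulus, with phases differing by at most $\pi\beta$. This bounds the root mean square separation by $t\sin\pi\beta+2\|z-x_0\|K^{-\beta}$. Comparing the two bounds gives (ii). ∎

Three consequences are worth noting.

- **Small balls simulate large ones.** By (ii), $K$ calls of radius $t$ reach a value at least as good as one call of radius $\sigma tK^\beta/2$.
- **There is one parameter.** Choosing $\beta$ requires only an upper bound on $\delta/t$. The method does not use $R$, $f_\star$ or any function value.
- **Inexact subproblems are allowed.** Suppose the oracle only returns $u\in B_t(y_k)$ with $f(u)\le N_f^{t-e}(y_k)$, and $x_k$ is the better of $u$ and $x_{k-1}$. The same proof applies with $\delta+e$ in place of $\delta$.

## 4 FBPM and Acceleration

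For approximate minimization we apply the fractional averaging to an auxiliary sequence. Let $\theta:=\kappa^{-1/(1+\beta)}$ and $z_k:=x_0$ for $k\le0$. Given geometrically converging target values $\ell_k$, iterate
$$y_k=(1-\theta)x_{k-1}+\theta\sum_{l\ge1}a_lz_{k-l},\quad x_k=\operatorname{Pull}(y_k,\ell_k),\quad z_k=\frac{x_k-(1-\theta)x_{k-1}}\theta.\tag{A-FBPM}$$
The routine $\operatorname{Pull}(y,\ell)$, defined in Appendix C, uses oracle calls to compute a rough projection of $y$ onto $\{f\le\ell\}$.

**Theorem 4.1.** Let $0\le\delta<t$ and $0<\beta<\beta_\star$. Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz and $\delta$-coarsely convex, and let $0<\varepsilon\le LR$. Then A-FBPM, combined with bisection on $f_\star$, finds $x$ with $f(x)-f_\star\le\varepsilon$ using
$$O\Big(\sigma^{-3}\,\kappa^{1/(1+\beta)}\,\ln^3\frac{3\kappa LR}{\sigma\varepsilon}\Big)$$
calls. The implied constant is absolute.

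## 5 Convergence Theory: Lower Bounds

**Theorem 5.1.** Let $0<\delta\le t$ and $\beta_\star<\beta<\frac12$. Consider a randomized algorithm on $\mathbb R^d$ that makes at most $n-2$ calls, where $n\ge2$.

(i) Suppose $n^\beta\le\beta\sigma\kappa/5$ and $d\ge1200n^4/\sigma^2$. Then there is a $\delta$-coarsely convex $f$ with $\operatorname{dist}(x_0,\mathcal X_f)\le R$ for which the output is not a minimizer with probability at least $2/3$.

(ii) Suppose $n^{1+\beta}\le\beta\sigma\kappa/5$, all centers and the output lie in $B_M(x_0)$ for some $M\ge t$, and $d\ge200n^4M^2/(\sigma t)^2$. Then for each $L>0$ there is such an $f$ that is also $L$-Lipschitz, and for which the output $x$ satisfies $f(x)-f_\star>Lt^2/M$ with probability at least $2/3$.

*Proof sketch.* We start from a convex function whose relevant normals make an angle of at most $\pi/2-\pi\beta$ with the subspace about to be revealed. We round its sublevel sets at a scale larger than $t$. In each subspace of a hidden chain we then plant points that the oracle can return in place of more informative ones. The angle bound shows that planting moves each sublevel set by little more than $t(1-\sin\pi\beta)<\delta$. Each call then reveals at most one new direction. ∎

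**Corollary 5.2.** Fix $\delta/t\in(0,1)$ and let $\kappa\to\infty$. The deterministic and randomized oracle complexities, in the worst case over $d$, satisfy the following.

(i) Exact minimization over either class of Definition 1.1 takes $\Omega\big((\kappa/\ln\kappa)^{1/\beta_\star}\big)$ and $O\big((\kappa\ln\kappa)^{1/\beta_\star}\big)$ calls.

(ii) Minimizing $L$-Lipschitz $\delta$-coarsely convex functions to accuracy $LR/\kappa^4$, with centers and output in $B_{\kappa^3t}(x_0)$, takes $\widetilde\Theta(\kappa^{1/(1+\beta_\star)})$ calls.

*Proof.* Take $\beta=\beta_\star-1/\ln\kappa$ in Theorems 3.1 and 4.1, and $\beta=\beta_\star+1/\ln\kappa$ in Theorem 5.1. Then $\sigma=\Theta(1/\ln\kappa)$, and replacing $\beta$ by $\beta_\star$ in an exponent costs a constant factor. By Remark C.1, the centers of A-FBPM lie in $B_{\kappa^3t}(x_0)$ for large $\kappa$. ∎

- **The exponents vary continuously.** At $\delta=t/2$, for example, they equal $6$ and $6/7$.
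- **The threshold is $\delta=t$.** At that value Theorem 5.1(i) applies to arbitrarily small $\beta$, so exact minimization is superpolynomial in $\kappa$.
- **Approximation does not help in the quasiconvex class.** This class is preserved by continuous, strictly increasing transformations of $f$. The failing outputs in the proof of (i) have values bounded away from $f_\star$. After a suitable transformation, even halving the initial gap therefore takes $\Omega((\kappa/\ln\kappa)^{1/\beta_\star})$ calls.

## 6 Ball Oracles and Rough Convexity in the Literature

Carmon et al. (2020) identified $2/3$ as the optimal exponent for convex minimization with a ball oracle. The finite termination theory of Gruntkowska et al. (2025) was sharpened by Richtárik and Li (2026). The closest nonconvex result is that of Gruntkowska et al. (2026), whose class does not contain ours by Theorem 2.2. Abdikarimova et al. (2026) study BPM with inexact steps on convex functions. For persistent errors, their regularity-free hitting time bound requires errors of order $t^2/R$.

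Convexity at large scales is an old idea. Hu, Klee and Larman (1989) and Phu and An (1999) studied notions defined along line segments, and Starr (1969) measured how far a set is from its convex hull. Chen, Sun and Yin (2019) bound the suboptimality of points that are optimal in a surrounding ball. Belloni et al. (2015) and Risteski and Li (2016) treat additive perturbations of convex functions using value queries. To our knowledge, the number of ball minimizations needed had not been determined for any of these classes.

Several of our tools are borrowed.

- The core of Lemma A.2 is a discrete case of Kato's (1961) inequality for fractional powers of accretive operators.
- The vectors in Lemma D.1 form Babenko's (1948) conditional basis, and the angle estimate is the argument of Helson and Szegő (1960). That a basis constant controls a power-law exponent goes back to Gurariĭ and Gurariĭ (1971).
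- The coupling of $x_k$ and $z_k$ is standard in accelerated methods (Auslender and Teboulle, 2006). The first phase of Pull is an anchored form of the segment argument of Carmon et al. (2020).
- Chains of affine functions hidden by a random rotation follow Nemirovski and Yudin (1983), Woodworth and Srebro (2016), and Carmon et al. (2020).

# Appendix

We write $c:=\cos\pi\beta\in(0,1)$. In Appendices B–D we translate so that $x_0=0$.

## A Basic Facts

**Fact A.1.** For $s\in(0,1)$ let $A_m^{(s)}:=\prod_{i=1}^m(1-s/i)$ and $a_l^{(s)}:=A^{(s)}_{l-1}-A^{(s)}_l=\frac slA_{l-1}^{(s)}$. Then
$$0<A_m^{(s)}\le(m+1)^{-s},\qquad\sum_{m\ge0}A_m^{(s)}\zeta^m=(1-\zeta)^{s-1},\qquad1-\sum_{l\ge1}a_l^{(s)}\zeta^l=(1-\zeta)^s.$$
The $a_l^{(s)}$ are positive and decreasing, and $\sum_{l>m}a_l^{(s)}=A_m^{(s)}$. The weights of FBPM are $a_l=a_l^{(\beta)}$.

The inequality follows from $1-x\le e^{-x}$, and the two identities are the binomial series. We also use that $|\arg(1-\zeta)|\le\pi/2$ on the unit circle.

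For a sequence of vectors, write $\|v\|_K:=\big(\frac1K\sum_{k=1}^K\|v_k\|^2\big)^{1/2}$.

**Lemma A.2** (Past and future). Let $(z_k)_{k\in\mathbb Z}$ satisfy $z_k=0$ for $k\le0$ and $z_k=z_\infty$ for $k>K$. Put
$$v_k:=z_k-\sum_{l\ge1}a_lz_{k-l},\qquad v_k^+:=z_k-\sum_{l\ge1}a_lz_{k+l}.$$
Then $\|v-cv^+\|_K\le\sin(\pi\beta)\|v\|_K+2\|z_\infty\|K^{-\beta}$.

*Proof.* First let $z_\infty=0$, and put $Z(\zeta)=\sum_kz_k\zeta^k$ for $|\zeta|=1$. The Fourier series of $v$ and $v^+$ are $(1-\zeta)^\beta Z$ and $(1-\bar\zeta)^\beta Z$. By Parseval's identity,
$$\sum_{k\in\mathbb Z}\langle v_k,v_k^+\rangle=\int\operatorname{Re}\big[(1-\zeta)^{2\beta}\big]\|Z\|^2\ge c\int|1-\zeta|^{2\beta}\|Z\|^2=\frac c2\sum_{k\in\mathbb Z}\big(\|v_k\|^2+\|v_k^+\|^2\big).$$
Since $v_k=0$ for $k\le0$ and $v_k^+=0$ for $k>K$, the inequality remains true with both sums restricted to $1\le k\le K$. Expanding the square then gives $\|v-cv^+\|_K^2\le(1-c^2)\|v\|_K^2$.

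For $1\le k\le K$, a nonzero $z_\infty$ leaves $v_k$ unchanged and subtracts $A^{(\beta)}_{K-k}z_\infty$ from $v_k^+$. Since $c^2\le c\le\frac\pi2(1-2\beta)$,
$$\frac{c^2}K\sum_{m=0}^{K-1}\big(A_m^{(\beta)}\big)^2\le\frac{c^2K^{-2\beta}}{1-2\beta}\le4K^{-2\beta}.$$
The triangle inequality finishes the proof. ∎

## B Convergence Theory: Exact Minimization

*Proof of Theorem 3.1.* (i) Let $v_k=x_k-y_k$, so that $\|v_k\|\le t$. The formal generating series of $(x_k)$ and $(v_k)$ satisfy $V=(1-\zeta)^\beta X$. Hence $(1-\zeta)X=(1-\zeta)^{1-\beta}V$. Comparing coefficients gives
$$x_{k-1}-y_k=v_k-(x_k-x_{k-1})=\sum_{l=1}^{k-1}a_l^{(1-\beta)}v_{k-l}.$$
The weights on the right are positive with sum at most one, so the norm is at most $t$.

(ii) Suppose $f(z)<f(x_K)$. Use the notation of Lemma A.2 with $z_k=x_k$ for $k\le K$ and $z_\infty=z$. For $1\le k\le K$, the point
$$m_k:=x_k-cv_k^+=(1-c)x_k+c\sum_{l=1}^{K-k}a_lx_{k+l}+cA^{(\beta)}_{K-k}z$$
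is a convex combination with positive weights. By (i), the largest value of $f$ among its constituents is $f(x_k)$, and $f(z)$ is smaller. Hence $N_f^\delta(m_k)<f(x_k)=N_f^t(y_k)$.

So $B_\delta(m_k)$ is not contained in $B_t(y_k)$, which means that
$$\|v_k-cv_k^+\|=\|m_k-y_k\|>t-\delta.$$
Lemma A.2 now gives $t-\delta<t\sin\pi\beta+2\|z\|K^{-\beta}$, that is, $\|z\|>\frac12\sigma tK^\beta$.

(iii) Apply (ii) to a minimizer in $B_R(x_0)$. ∎

## C Acceleration

Let $r:=t-\delta\ge\sigma t$, and fix $x_\star\in\mathcal X_f\cap B_R(0)$. Let $\check f(x)$ be the infimum of $\sum_i\lambda_if(x_i)$ over all convex combinations $x=\sum_i\lambda_ix_i$. This function is convex and satisfies $f_\star\le\check f\le f$, so it is finite and continuous. Coarse convexity says that $N_f^\delta\le\check f$. Therefore
$$N_f^t(y)\le\check f(x)\quad\text{whenever }\|x-y\|\le r.\tag{1}$$

Given a guess $\bar f$ for $f_\star$, set $q:=1-\theta$ and
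$$\ell_k:=\bar f+\frac\varepsilon2+q^kLR,\quad K:=\Big\lceil\frac1\theta\ln\frac{3LR}\varepsilon\Big\rceil,\quad D:=\frac{11RK}\sigma,\quad s:=\frac{t\varepsilon}{2D},\quad\Lambda:=\ln\Big(1+\frac{LD}s\Big).$$
Then $K\ge1/\theta$, $\Lambda\ge1$ and $\ell_K\le\bar f+\varepsilon$. A run of A-FBPM consists of $K$ iterations.

**The routine $\operatorname{Pull}(y,\ell)$.**

1. Start at $p_0=y$ and iterate $p_{i+1}\in\operatorname{brox}_f^t\big((1-\lambda_i)p_i+\lambda_iy\big)$ with $\lambda_i=\Lambda/(\Lambda+i)$. Let $p$ be the first $p_i$, $i\ge1$, with $f(p_i)\le\ell$.
2. While $\|p-y\|>3t$, let $y'$ be the point of the segment $[p,y]$ at distance $(1+\sigma/2)t$ from $p$, and compute $u\in\operatorname{brox}_f^t(y')$. If $f(u)\le\ell$, replace $p$ by $u$. Otherwise leave the loop.

The routine returns $p$. In phase 1 we have $\|p_i-y\|\le it$, and (1) gives
$$f(p_{i+1})\le(1-\lambda_i)f(p_i)+\lambda_i\check f(x)\quad\text{whenever }\lambda_i\|x-y\|\le r.\tag{2}$$
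Taking $x=y$ shows that $f(p_i)\le f(y)$. Taking $x=x_\star$ shows that phase 1 ends if $\ell>f_\star$, because $\lambda_i\to0$ and $\sum_i\lambda_i=\infty$. Each replacement in phase 2 reduces $\|p-y\|$ by at least $\sigma t/2$. So if phase 1 makes $i$ calls, phase 2 makes at most $2i/\sigma+1$.

*Proof of Theorem 4.1.* In Steps 1–3 assume $\bar f\ge f_\star$.

**Step 1: an admissible direction.** For $j>K$ set $z_j=x_\star$ and $x_j=qx_{j-1}+\theta x_\star$. We have $f(x_j)\le\ell_j$ for $0\le j\le K$. Also $\ell_j-q\ell_{j-1}=\theta(\bar f+\varepsilon/2)\ge\theta f_\star$ for all $j\ge1$. Hence $\check f(x_j)\le\ell_j$ for all $j\ge0$.

Define $v$ and $v^+$ as in Lemma A.2. For $1\le k\le K$ we have $\theta v_k=x_k-y_k$ and
$$-\theta v_k^+=qx_{k-1}-(1+q\beta)x_k+\sum_{l\ge1}(a_l-qa_{l+1})x_{k+l}.$$
The coefficients sum to zero, and only that of $x_k$ is negative. The same combination of the numbers $\ell_j$ vanishes, because $\ell_j-q\ell_{j-1}$ is constant. So for $0\le\mu\le\frac12$, the point $x_k-\mu\theta v_k^+$ is a convex combination of the bounded sequence $(x_j)$, and Jensen's inequality gives
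$$\check f(x_k-\mu\theta v_k^+)\le\ell_k.\tag{3}$$

**Step 2: the corrections are small on average.** Suppose $\|\theta v_k\|>3t$. Then phase 2 ended with $N_f^t(y')>\ell_k$, where
$$y'=x_k-\mu\theta v_k,\qquad\mu=\frac{(1+\sigma/2)t}{\|\theta v_k\|}\le\frac12.$$
By (1) and (3), the point $x_k-c\mu\theta v_k^+$ is more than $r$ away from $y'$. Thus
$$\|v_k-cv_k^+\|>\frac{r/t}{1+\sigma/2}\|v_k\|\ge\Big(\sin\pi\beta+\frac\sigma2\Big)\|v_k\|.$$
Whether or not $\|\theta v_k\|>3t$, we therefore have $(\sin\pi\beta+\sigma/2)\|v_k\|\le\|v_k-cv_k^+\|+3t/\theta$. Lemma A.2 and the bound $RK^{-\beta}\le R\theta^\beta=t/\theta$ yield $\frac\sigma2\|v\|_K\le5t/\theta$. Consequently
$$\sum_{k=1}^K\|x_k-y_k\|\le\frac{10tK}\sigma.\tag{4}$$

The coefficients of $(1-\zeta)^{-\beta}$ lie in $[0,1]$, and $t/\theta\le R$. So $\|z_j\|\le\sum_{k=1}^j\|v_k\|\le10RK/\sigma$ for $j\le K$. Since $x_k$ is a convex combination of $z_0,\dots,z_k$, we obtain $\|x_k-x_\star\|\le D$.

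**Step 3: counting calls.** Let $\rho_k=\|x_k-y_k\|+t$ and $x=x_k+\frac tD(x_\star-x_k)$. Then $\|x-y_k\|\le\rho_k$ and $\check f(x)\le\ell_k-s$. Inequality (2) applies to this $x$ for all $i\ge i_k:=\lceil\Lambda\rho_k/r\rceil$, and $i_k\ge\Lambda$. Moreover,
$$f(p_{i_k})\le f(y_k)\le\ell_k+LD,\qquad\sum_{i=i_k}^{5i_k-1}\lambda_i\ge\Lambda\ln\frac{\Lambda+5i_k}{\Lambda+i_k}\ge\Lambda.$$
If phase 1 reaches index $5i_k$, then $f(p_{5i_k})\le\ell_k-s+e^{-\Lambda}(LD+s)=\ell_k$, and it stops there. By (4), the run makes
$$O\Big(\sum_k i_k/\sigma\Big)=O(\Lambda K/\sigma^3)$$
calls.

**Step 4: bisection.** The value $f_\star$ lies in $[f(x_0)-LR,f(x_0)]$. Take $\bar f$ to be the midpoint of the current interval, and abort the run if it exceeds the budget of Step 3. An aborted run certifies $\bar f<f_\star$, and we keep the upper half. A completed run gives a point of value at most $\bar f+\varepsilon$, and we keep the lower half.

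After $\lceil\log_2(LR/\varepsilon)\rceil$ runs, the best known point is $2\varepsilon$-optimal. Replacing $\varepsilon$ by $\varepsilon/2$ and noting that $\Lambda=O(\ln\frac{3\kappa LR}{\sigma\varepsilon})$ completes the proof. ∎

**Remark C.1.** For any $\bar f$, a run with at most $T$ calls has $\sum_k\|x_k-y_k\|\le Tt$. Hence $\|z_j\|\le TR$, and all centers lie in $B_{2TR}(x_0)$.

## D Convergence Theory: Lower Bounds

Let $V_j\subseteq\mathbb R^n$ be the span of the first $j$ coordinate vectors, and let $\Pi_j$ be the orthogonal projection onto it. Write $\Pi_j^\perp=I-\Pi_j$. Set
$$\omega:=\beta^{-1/2},\qquad t_1:=\Big(1+\frac\sigma4\Big)t,\qquad\rho:=\frac{2t}\sigma,\qquad\eta:=\frac{\sigma t}{8n},\qquad\eta_j:=2(n-j)\eta.$$
In this appendix $\sigma=\sin\pi\beta-(1-\delta/t)\le\sin\pi\beta$. It follows that
$$\rho\sin\pi\beta>t_1,\qquad\delta_1:=t_1(1-\sin\pi\beta)+\frac{t_1^2}{2\rho}\le\delta-\frac{\sigma t}4.\tag{5}$$

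### D.1 A tilted chain

**Lemma D.1.** For $1\le i\le n$ let $w_i:=\sum_{l=0}^{n-i}A_l^{(1/2+\beta)}e_{i+l}$. Then:

(i) The $w_i$ are linearly independent, $w_i\perp V_{i-1}$, and $\|w_i\|\le\omega$.

(ii) Every $w\in\operatorname{span}\{w_1,\dots,w_j\}$ satisfies $\|\Pi_j^\perp w\|\le c\|w\|$.

(iii) For each $m\le n$ there is a vector $z^{(m)}$ of norm at most $n^\beta/\sqrt{2\beta}$ such that $\langle w_i,z^{(m)}\rangle$ equals $1$ for $i\le m$ and $0$ for $i>m$.

*Proof.* (i) The system is triangular with unit diagonal, and $\|w_i\|^2\le\sum_{l\ge1}l^{-1-2\beta}\le1+\frac1{2\beta}\le\frac1\beta$.

(ii) Let $w=\sum_{i\le j}\lambda_iw_i$, $P(\zeta)=\sum_{i\le j}\lambda_i\zeta^i$ and $\alpha=\frac12-\beta$. The coordinates of $w$ are the Fourier coefficients of index $1,\dots,n$ of $W:=P(\zeta)(1-\zeta)^{-\alpha}\in L^2$. The function $H:=P(\zeta)(1-\bar\zeta)^{-\alpha}$ has no coefficients of index above $j$.

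On the unit circle $|H|=|W|$, and the phases of $H$ and $W$ differ by at most $\pi\alpha$. Hence
$$|W-\cos(\pi\alpha)H|\le\sin(\pi\alpha)|W|=c|W|.$$
So the coefficients of $W$ of index above $j$ carry at most a fraction $c^2$ of its squared norm. Deleting those of index above $n$ does not increase this fraction.

(iii) Take $z^{(m)}=\sum_{i\le m}A^{(1/2-\beta)}_{m-i}e_i$. For $i\le m$, the inner product is a coefficient of $(1-\zeta)^{\beta-1/2}(1-\zeta)^{-\beta-1/2}=(1-\zeta)^{-1}$. For $i>m$ it vanishes by (i). Finally, $\|z^{(m)}\|^2\le\sum_{l=1}^ml^{2\beta-1}\le m^{2\beta}/(2\beta)$. ∎

Define $G:=\max\{0,\varphi_1,\dots,\varphi_n\}$ on $\mathbb R^n$. For the two cases of Theorem 5.1 we take, respectively,
$$\text{(i)}\ \ \varphi_i(z)=4^{-i}\big(2\rho\omega-\langle w_i,z\rangle\big),\qquad\text{(ii)}\ \ \varphi_i(z)=3\rho\omega(n+1-i)-\langle w_i,z\rangle.$$
The function $G$ is convex and $\omega$-Lipschitz. It vanishes at $z_\star=2\rho\omega z^{(n)}$ in case (i), and at $z_\star=3\rho\omega\sum_{m=1}^nz^{(m)}$ in case (ii). The assumptions on $n$ give $\|z_\star\|\le R$.

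Suppose $k<n$ and $\operatorname{dist}(z,V_k)\le\rho$. Then $|\langle w_i,z\rangle|\le\rho\omega$ for $i>k$. Consequently
$$\varphi_{k+1}(z)>\varphi_i(z)\ \text{ for }i>k+1,\qquad\varphi_{k+1}(z)\ge g_0,\tag{6}$$
where $g_0=4^{-n}\rho\omega$ in case (i) and $g_0=2\rho\omega$ in case (ii).

### D.2 Planting points in each subspace

For $1\le j\le n$ define
$$C_j:=\big\{\xi\in\mathbb R^n:\ (\|\Pi_j\xi\|+t_1)^2+\|\Pi_j^\perp\xi\|^2\le\rho^2,\ \ \|\Pi_j^\perp\xi\|\le c\rho\big\},$$
$$f_j(u):=\min_{\xi\in C_j}G(u+\xi)\qquad(u\in V_j).$$
Each $C_j$ is compact and convex, with $0\in C_j\subseteq B_\rho(0)$, and $C_n=B_{\rho-t_1}(0)$. Each $f_j$ is convex, nonnegative and $\omega$-Lipschitz on $V_j$. By (6),
$$f_j\ge g_0>0\quad\text{for }j<n.\tag{7}$$

For $\xi\in C_j$ put $b=(\rho^2-\|\Pi_j^\perp\xi\|^2)^{1/2}\ge\rho\sin\pi\beta$. Then $\|\xi\|^2\le(b-t_1)^2+\rho^2-b^2\le\rho^2-2\rho t_1\sin\pi\beta+t_1^2$. Using $\sqrt{\rho^2+x}\le\rho+x/(2\rho)$, we obtain
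$$C_j\subseteq C_n+B_{\delta_1}(0).\tag{8}$$

The next lemma shows that a small ball centered in $V_k$ gains nothing from the subspaces beyond $V_{k+1}$.

**Lemma D.2.** Let $0\le k<j\le n$, $y\in V_k$ and $u\in V_j$, with $\tau:=\|u-y\|\le t_1$. Then some $u'\in V_{k+1}$ satisfies $\|u'-y\|=\tau$ and $f_{k+1}(u')\le f_j(u)$.

*Proof.* Write $\Pi=\Pi_{k+1}$ and $h=t_1-\tau$. The convex function
$$\psi(z):=(\|\Pi z-y\|+h)^2+\|\Pi^\perp z\|^2$$
is the largest squared distance from $z$ to a point of $V_{k+1}\cap B_h(y)$.

Choose $z\in u+C_j$ with $G(z)=f_j(u)$. By the definition of $C_j$, the ball $B_\rho(z)$ contains $V_j\cap B_{t_1}(u)$, which in turn contains $V_{k+1}\cap B_h(y)$. Thus $\psi(z)\le\rho^2$. Let $z'$ minimize $G$ over the compact set $\{\psi\le\rho^2\}\subseteq B_\rho(y)$. Then $G(z')\le f_j(u)$.

By (6), only $\varphi_1,\dots,\varphi_{k+1}$ can be active in $G$ at $z'$. Every subgradient of $G$ at $z'$ is therefore a nonzero vector in $\operatorname{span}\{w_1,\dots,w_{k+1}\}$. Slater's condition holds because $\psi(y)=h^2<\rho^2$. The optimality conditions thus hold with a positive multiplier. Hence $\psi(z')=\rho^2$, and some subgradient of $\psi$ at $z'$ lies in that span.

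This subgradient has the form $2(be+\Pi^\perp z')$, where $b=\|\Pi z'-y\|+h$, $e\in V_{k+1}$ and $\|e\|\le1$. Since $b^2+\|\Pi^\perp z'\|^2=\rho^2$, Lemma D.1(ii) gives
$$\|\Pi^\perp z'\|\le c\|be+\Pi^\perp z'\|\le c\rho.$$
It follows that $b\ge\rho\sin\pi\beta>t_1$, so $\|\Pi z'-y\|=b-h>\tau$.

Let $u'$ be the point of the segment $[y,\Pi z']$ at distance $\tau$ from $y$. Then $\|\Pi z'-u'\|+t_1=b$. Hence $z'-u'\in C_{k+1}$, and $f_{k+1}(u')\le G(z')\le f_j(u)$. ∎

### D.3 The hard function

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns. In case (i) put $L=\infty$, with the convention $\infty\cdot0=0$. In case (ii) put $L=2\omega M/t$; other Lipschitz constants are obtained by rescaling $f$. Define
$$F_j(x):=\min_{u\in V_j}\big\{f_j(u)+L(\|x-Uu\|-\eta_j)_+\big\},\qquad f:=\min_{1\le j\le n}F_j.$$
Each $F_j$ is closed, convex and finite at $0$, and it depends only on the first $j$ columns of $U$. In case (ii) it is $L$-Lipschitz, and so is $f$. Also $f\ge0=f(Uz_\star)$, so $f_\star=0$ and $\operatorname{dist}(0,\mathcal X_f)\le R$. Exchanging two minimizations gives
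$$N^\tau_{F_j}(y)=\min_{u\in V_j}\big\{f_j(u)+L(\|y-Uu\|-\eta_j-\tau)_+\big\}.\tag{9}$$

**Lemma D.3.** The function $f$ is $\delta$-coarsely convex.

*Proof.* By (8), each $u\in V_j$ is within $\delta_1$ of some $u'\in\mathbb R^n$ with $f_n(u')\le f_j(u)$. By (5), $\delta_1+\eta_j\le\delta$. So (9) gives $N_{F_n}^\delta\le F_j$ for every $j$. Hence $N_{F_n}^\delta\le f\le F_n$, and Proposition 2.1(i) applies. ∎

**Lemma D.4.** Let $\tau\in[0,t]$ and suppose $\|\Pi_k^\perp U^\top y\|\le\eta$. In case (ii) suppose also that $\|y\|\le M$. Then $N^\tau_{F_j}(y)\ge N^\tau_{F_{k+1}}(y)$ for all $j\ge k+2$.

*Proof.* Put $\bar y=\Pi_kU^\top y$ and $\Delta(u)=\big(\|u-\bar y\|^2+\operatorname{dist}(y,U\mathbb R^n)^2\big)^{1/2}$. Then $\Delta(u)$ differs from $\|y-Uu\|$ by at most $\eta$. Let $\tau'=\tau+\eta_j+\eta\le t_1$, and define
$$\Phi_i(u):=f_i(u)+L(\Delta(u)-\tau')_+\qquad(u\in V_i).$$
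By (9) and the inequality $\eta_{k+1}\ge\eta_j+2\eta$,
$$N^\tau_{F_j}(y)\ge\min\Phi_j,\qquad N^\tau_{F_{k+1}}(y)\le\min\Phi_{k+1}.$$

In minimizing $\Phi_j$ we may assume $\|u-\bar y\|\le t_1$. In case (i), $\Phi_j$ is infinite elsewhere. In case (ii), move $u$ toward $\bar y$ at unit speed while $\|u-\bar y\|>t_1$. Then $\Delta$ exceeds $\tau'$ and decreases at rate at least $t_1/\sqrt{t_1^2+M^2}\ge\omega/L$. Meanwhile $f_j$ increases at rate at most $\omega$, so $\Phi_j$ does not increase.

For such $u$, Lemma D.2 gives $u'\in V_{k+1}$ with $\Delta(u')=\Delta(u)$ and $f_{k+1}(u')\le f_j(u)$. Thus $\min\Phi_{k+1}\le\min\Phi_j$. ∎

### D.4 Proof of Theorem 5.1

The oracle answers a call $(y,\tau)$ as follows. It takes the smallest $j$ that minimizes $N^\tau_{F_j}(y)$, and returns the point of the compact convex set $\operatorname{brox}^\tau_{F_j}(y)$ nearest to $y$. This point belongs to $\operatorname{brox}^\tau_f(y)$, and its value is $N^\tau_{F_j}(y)$.

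Fix the algorithm's random bits and draw $U$ uniformly. We may assume that exactly $n-2$ calls are made, and we treat the output as call number $n-1$, with radius $0$.

Consider a *shadow run*, in which call $k+1$ is answered by the same rule applied to $F_1,\dots,F_{k+1}$ only. The center $y$ of that call depends only on the first $k$ columns of $U$. Conditionally on those columns,
$$\mathbb E\|\Pi_k^\perp U^\top y\|^2=\frac{n-k}{d-k}\operatorname{dist}(y,UV_k)^2\le\frac nd\operatorname{dist}(y,UV_k)^2.$$
Let $\gamma=\eta/(2t_1)$ in case (i) and $\gamma=\eta/M$ in case (ii). The assumptions on $d$ give $d\ge3n^2/\gamma^2$. By Markov's inequality and a union bound, with probability at least $2/3$ every call of the shadow run satisfies
$$\|\Pi_k^\perp U^\top y\|\le\gamma\operatorname{dist}(y,UV_k).$$

On this event Lemma D.4 applies to each call, unless we are in case (i) and $\operatorname{dist}(y,UV_k)>2t_1$. In that exceptional situation $\operatorname{dist}(y,U\mathbb R^n)>t_1$, so every $F_j$ is infinite on the queried ball. Either way, the true answer equals the shadow answer. By induction the two runs coincide.

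On this event the output $x$ therefore satisfies $f(x)=\min_{j<n}F_j(x)\ge g_0>0$, by (7). In case (ii), $g_0=2\rho\omega>2\omega t=Lt^2/M$. Averaging over the random bits shows that for some fixed $U$ the algorithm fails with probability at least $2/3$. ∎

## E BPM and Coarse Convexity

*Proof of Proposition 2.1.* Let $\bar x=\sum_i\lambda_ix_i$.

(i) The envelope $N_g^\delta$ is convex, so $N_f^\delta(\bar x)\le N_g^\delta(\bar x)\le\sum_i\lambda_iN_g^\delta(x_i)\le\sum_i\lambda_if(x_i)$.

(ii) Let $p=\sum_i\lambda_i(x_i+\xi(x_i))$. Brouwer's theorem on $B_{\delta/2}(p)$ gives a point $x'$ with $x'=p-\xi(x')$. Then $\|x'-\bar x\|\le\delta$ and $f(x')=g(p)\le\sum_i\lambda_if(x_i)$.

(iii) Suppose $\|\bar x-x_g\|>\delta/2$. Moving from $\bar x$ a distance $\delta/2$ toward $x_g$ decreases $g$ by at least $\mu\delta/2$. The resulting point $x'$ has $f(x')\le g(\bar x)\le\sum_i\lambda_if(x_i)$.

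Otherwise take $x_\star\in\mathcal X_f$. Since $g(x_\star)\le f(x_g)\le g(x_g)+\mu\delta/2$, we have $\|x_\star-x_g\|\le\delta/2$. Hence $x_\star\in B_\delta(\bar x)$. ∎

*Proof of Theorem 2.2.* Let $\rho=R/2=2t^2/\delta$, and define $h>0$ by $(2h+h^2)\rho^2=t^2$. Then $h\le t^2/(2\rho^2)\le1/8$. Take vectors $x_0,\dots,x_N$ with the positive definite Gram matrix
$$\langle x_i,x_j\rangle=\rho^2(1-h)^{|i-j|}.$$
Put $p_j=(1-3h)x_j$ and $b_k=p_k-x_{k-1}$. Direct computation gives, for $1\le k\le j\le N$,
$$\|x_j-x_{k-1}\|^2=2\rho^2\big(1-(1-h)^{j-k+1}\big),\qquad\|b_k\|^2=(2h+3h^2)\rho^2>t^2,$$
$$\langle b_k,p_j\rangle=-2h(1-3h)(1-h)^{j-k}\rho^2.$$
In particular $\langle b_k,p-p_k\rangle\ge0$ for $p\in\{0,p_k,\dots,p_N\}$. So the following strict inequalities hold, with margins independent of $N$:

(a) $0<\|x_k-x_{k-1}\|<t<\|x_j-x_{k-1}\|$ for $j>k$;

(b) $\langle b_k,p-x_{k-1}\rangle>t\|b_k\|$ for $p\in\{0,p_k,\dots,p_N\}$;

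(c) $\|x_j-p_j\|<\delta$ and $\rho/2<\|x_j\|<2\rho$ for all $j$.

The Johnson–Lindenstrauss (1984) lemma provides, for each $\iota\in(0,1)$, a linear map into dimension $O(\iota^{-2}\ln N)$ that changes every $\langle x_i,x_j\rangle$ by at most $\iota\rho^2$. For $\iota$ small enough in terms of $\delta/t$, it preserves (a)–(c). We may therefore assume that the vectors lie in $\mathbb R^d$ and that $N\ge e^{c_0d}$.

For $\nu\in(0,1)$ define the closed convex function
$$g(x):=\min\Big\{\sum_j\lambda_j\nu^j:\ \lambda\ge0,\ \sum_j\lambda_j\le1,\ \sum_j\lambda_jp_j=x\Big\}.$$
Let $f=g$, except that $f(x_j):=\min\{g(x_j),\nu^j\}$. Then $f$ is closed, and (c) gives $N_g^\delta\le f\le g$. So $f$ is $\delta$-coarsely convex, and its only minimizer is $0$.

If $g(x)\le\nu^k$, the optimal weights satisfy $\sum_{j<k}\lambda_j\le\nu$. Then $x$ is within $2\rho\nu$ of $\operatorname{conv}\{0,p_k,\dots,p_N\}$. For small $\nu$, (b) therefore gives $g>\nu^k$ on $B_t(x_{k-1})$. Together with (a), this shows that $\operatorname{brox}_f^t(x_{k-1})=\{x_k\}$ for $1\le k\le N$. The distance bounds follow from (c). ∎

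*Proof of Proposition 2.3.* Let $x_0=0$ and let $e$ be a uniformly random unit vector. Put $f(0)=1$, $f(\delta e)=0$, and $f=+\infty$ elsewhere. This function is $\delta$-coarsely convex. Until a queried ball contains $\delta e$, the oracle can answer independently of $e$, by returning $0$ or the center.

If $\delta e\in B_t(y)$, then $y\neq0$ and $\langle e,y/\|y\|\rangle\ge s:=\sqrt{1-t^2/\delta^2}$. For fixed $y$ this has probability at most $e^{-ds^2/2}$, by the standard bound for spherical caps. A union bound over the $T$ calls and the output, followed by averaging over $e$, finishes the proof. ∎
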